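# Global Optimality and One-Sweep Recovery for Hyperplane Arrangement Descent

Claude

*Autonomous unpublished manuscript*

Hyperplane Arrangement Descent (HARD) fits $K$ hyperplanes in $\mathbb R^D$ to data with outliers by minimizing a sum of products of distances. Its existing theory shows that the true arrangement cannot be improved by moving a single hyperplane. It leaves open whether that arrangement is a global minimizer, and whether the algorithm finds it. We address both questions for every fixed $K\ge2$. We give a deterministic condition for global optimality. For uniform data and an arbitrary arrangement, we determine the number of tolerable outliers up to constants. For nearly orthogonal normals in high dimension, we find the exact threshold: below it the truth is the unique global minimizer, and above it the truth is not even a coordinate-wise minimizer. For random hyperplanes with $n$ inliers each and $D\ll n\ll D^{3/2}$, the threshold is $(2/\pi)^Kn^2/D$ outliers. Up to this threshold, randomly initialized HARD-$\ell_1$ returns the true arrangement after one sweep.

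## 1. Introduction

Suppose that $K$ unknown hyperplanes each carry $n$ data points, and that $M$ further points are outliers. How large can $M$ be before the best-fitting arrangement stops being the true one? We study this question for the objective (GPCA-$\ell_1$) of Ding, Peng and Vidal [1], which charges each point the product of its distances to the candidate hyperplanes.

Theorem 4.3 of [1] gives a geometric condition under which the true normals form a *coordinate-wise* minimizer. It does not exclude better arrangements that differ in several hyperplanes, and for random hyperplanes in high dimension its condition fails once $M\ge1.76\,n$ (Remark A.8). The convergence theorems of [1] reach coordinate-wise minimizers or critical points. Convergence to the true arrangement is posed there as an open problem.

Table 1: Guarantees for uniform data. The first and last rows refer to random hyperplanes, fixed $K$ and large $D$.

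| | hyperplanes | guarantee | outliers allowed |
|---|---|---|---|
| HARD [1] | all | coordinate-wise | $O(n)$ |
| DPCP [3] | $K=1$ | global | $O(n^2/(D\log D)^2)$ |
| geometric $\ell_p$ [6] | all | global | $O(n)$ |
| this paper | **all** | **global, with converse** | $\min\{n^2/D,\ n\sqrt D\}$, **with exact threshold** |

**Our Contributions.**

- *Global optimality*: We give a deterministic condition under which the truth is the unique global minimizer (Theorem 4.1). For uniform data we prove matching upper and lower bounds on the outlier tolerance of every arrangement (Theorem 4.2).
- *Exact threshold*: For nearly orthogonal normals, global and coordinate-wise optimality have the same explicit phase transition (Theorem 4.3). This is our main result.
- *Convergence*: HARD-$\ell_1$ recovers all hyperplanes exactly in one sweep, from an initialization that carries no information about them (Theorem 5.1).

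## 2. Prior Art

**GPCA and DPCP.** The objective of [1] combines the product structure of Generalized Principal Component Analysis [2] with the $\ell_1$ loss of Dual Principal Component Pursuit (DPCP). For one subspace of dimension $d$ with $n$ inliers, Zhu et al. [3] showed that DPCP tolerates $O(n^2/(dD\log^2D))$ uniform outliers. Tolerance quadratic in $n$ thus appears already in their work. The extensions [4, 5] to several hyperplanes identify one dominant hyperplane at a time.

**Simultaneous Recovery.** The closest global guarantee we know is due to Lerman and Zhang [6]. It concerns a different objective, based on the distance to the nearest subspace, and it allows an outlier fraction that is a small multiple of the smallest cluster's weight. More recently, [7] bounded the clustering error of global minimizers of the $K$-subspaces loss, and [8] studied a manifold method that reaches local optima for several hyperplanes. None of these works treats (GPCA-$\ell_1$).

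**Tools.** We use two substantial results from probability, both stated in the appendix. One is the Gaussian product inequality, proved in a recent preprint of Ouimet and Greaves [9]. The other is Panchenko's synchronization theorem for vector spin glasses [10], applied through the standard Ghirlanda–Guerra perturbation [11, §3.2]. We also use Chatterjee's form of the Lindeberg method [13] and the level-set approach to empirical processes (see, e.g., [18]).

## 3. Overview: Formulation and Algorithm

### 3.1. Problem Setup and Formulation

Let $K\ge2$, and let $\mathcal H_1,\dots,\mathcal H_K\subset\mathbb R^D$ be distinct hyperplanes with unit normals $A=(a_1,\dots,a_K)$. The data $\{\tilde x_j\}$ consist of $N_k$ inliers $x_j^k\in\mathcal H_k$ for each $k$, and $M\ge1$ outliers $o_j$. With $\mathcal B=(\mathbb S^{D-1})^K$, the problem is
$$\min_{B\in\mathcal B}\ F(B):=\sum_j\prod_{k=1}^K|b_k^\top\tilde x_j|.\tag{GPCA-$\ell_1$}$$

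We write $|\cdot|$ for the Euclidean norm and $P_k$ for the projection onto $\mathcal H_k$. The tuple $B_{-k}$ is $B$ without its $k$-th entry. The sine $d(a,b)=\sqrt{1-(a^\top b)^2}$ is a metric on lines. Set
$$\operatorname{dist}(B,A)=\min_{\pi}\max_k d(a_k,b_{\pi(k)}),$$
where $\pi$ ranges over permutations. We call $A$ the *unique global minimizer* if $F(B)>F(A)$ whenever $\operatorname{dist}(B,A)>0$. It is a *coordinate-wise minimizer* if no change of a single normal decreases $F$.

**Uniform Model.** As in the synthetic experiments of [1], we take $N_k=n$ and independent points. Each $x_j^k$ is uniform on $\mathcal H_k\cap\mathbb S^{D-1}$, and each $o_j$ is uniform on $\mathbb S^{D-1}$. In asymptotic statements, $K$ is fixed, $D\to\infty$, $n/D\to\infty$, and $M,A$ depend on $D$. *With high probability* means with probability tending to one.

### 3.2. HARD-$\ell_1$

Starting from $B^{(0)}\in\mathcal B$, each sweep of HARD-$\ell_1$ [1, Algorithm 1] computes, for $k=1,\dots,K$,
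$$b_k^{(t+1)}\in\operatorname*{argmin}_{b\in\mathbb S^{D-1}}F\big(b_1^{(t+1)},\dots,b_{k-1}^{(t+1)},b,b_{k+1}^{(t)},\dots,b_K^{(t)}\big).\tag{1}$$

## 4. Analysis of the Objective

We define the relevant quantities in §4.1 and state the guarantees in §4.2. All proofs are in Appendix A.

### 4.1. Geometric Quantities

The coherence and the separation of the arrangement are
$$\mu(A)=\max_{k\ne l}|a_k^\top a_l|,\qquad \Delta_k=\prod_{l\ne k}d(a_k,a_l),\qquad\Delta=\min_k\Delta_k.$$
We abbreviate $\mu=\mu(A)$. For arbitrary data, define
$$c^{(K)}_{\mathrm{in},k}=\frac1{N_k}\min_{u_1,\dots,u_K\in\mathcal H_k\cap\mathbb S^{D-1}}\sum_j\prod_i|u_i^\top x_j^k|,\qquad 
c_{\mathrm{out},k,\max}=\frac1M\max_{|u|=1}\sum_j|u^\top o_j|\prod_{l\ne k}|a_l^\top o_j|.$$
The first is large when the inliers of $\mathcal H_k$ do not concentrate near $K$ proper subspaces of $\mathcal H_k$. The second is taken from [1].

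The exact threshold involves a norm on $\mathbb R^{K-1}\times\mathbb R$. Let $\zeta_0,\dots,\zeta_{K-1}$ be independent, with $\zeta_0$ standard normal and the others of density $\frac12|t|e^{-t^2/2}$. Put
$$\nu(y,z)=\sqrt{\pi/2}\ \mathbb E\Big|\sum_{l=1}^{K-1}y_l\zeta_l+z\zeta_0\Big|,\qquad\sigma=(\pi/2)^{K/2}.$$
Let $\nu^*$ be the dual norm. For $U\in\mathcal B$, define
$$\tau_k(U)=\frac1n\,\nu^*\Big(M(u_k^\top u_l)_{l\ne k},\ \sigma\sqrt{MD}\Big),\qquad \tau=\max_k\tau_k(A).\tag{2}$$
The first argument of $\nu^*$ is a bias: uniform outliers push the normals toward orthogonality. The second is the sampling fluctuation of the outliers. Since $\nu(y,z)\ge\nu(0,z)=|z|$, we have
$$\sigma\sqrt{MD}\le n\tau_k(U)\le\sigma\sqrt{MD}+C_KM\mu(U).\tag{3}$$

### 4.2. Global Minimizers

Our first result allows arbitrary inliers and outliers.

**Theorem 4.1.** *For all $B\in\mathcal B$,*
$$F(B)-F(A)\ge\Big(2^{1-K}\min_kN_k\Delta_kc^{(K)}_{\mathrm{in},k}-\sqrt2\,M\sum_kc_{\mathrm{out},k,\max}\Big)\operatorname{dist}(B,A).$$
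*If the coefficient is positive, then $A$ is the unique global minimizer.*

This bound ignores cancellation among outliers. In the uniform model we can account for it, and a single ratio then decides recovery.

**Theorem 4.2.** *For every $K\ge2$ and $\varepsilon>0$ there are $c,C>0$ with the following property. Consider the uniform model with $D\ge K+3$ and any distinct hyperplanes, and put*
$$\Lambda=\frac{M\mu+\sqrt{MD}}{n\Delta}.$$

*(a) If $n\ge CD$ and $\Lambda\le c$, then $A$ is the unique global minimizer with probability at least $1-\varepsilon$.*

*(b) If $\Lambda\ge C$, then $A$ is not a global minimizer with probability at least $1-\varepsilon$.*

The outlier tolerance is therefore of order $\min\{n\Delta/\mu,\ n^2\Delta^2/D\}$, with no logarithmic factors. For nearly orthogonal normals the transition is sharp.

**Theorem 4.3.** *In the uniform model, let $D\to\infty$, $n/D\to\infty$ and $\mu\to0$.*

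*(a) If $\limsup\tau<1$, then with high probability $A$ is the unique global minimizer.*

*(b) If $\liminf\tau>1$, then with high probability $A$ is not a coordinate-wise minimizer.*

In this regime, outside the critical window $\tau=1+o(1)$, the conclusion of [1, Theorem 4.3] upgrades to global optimality whenever it holds. Two cases are especially simple:

- If $M\mu=o(n)$, the threshold is $M=(2/\pi)^Kn^2/D$.
- If $K=2$ and $MD=o(n^2)$, the threshold is $M=\frac\pi2\,n/\mu$, because $\nu^*(y,0)=\frac2\pi|y|$.

The main difficulty in (a) is to bound the outlier fluctuation, with the exact constant, when all normals move together. For orthonormal frames $B,B'$, the products of linear forms have covariance $\operatorname{per}(B^\top B')$. The Sudakov–Fernique inequality would compare them with a linear process if $\operatorname{per}Q\ge\operatorname{tr}Q-K+1$ held for all $Q=B^\top B'$. This fails for small rotations, but it holds for positive semidefinite $Q$. Lemma A.6 shows that only such $Q$ matter to leading order.

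## 5. Convergence of HARD-$\ell_1$

Fix an initialization independently of the data, and let $\mathcal L$ be the list $a_1,\dots,a_K,b_1^{(0)},\dots,b_K^{(0)}$. Let $\mu_0$ be the largest absolute inner product between two entries of $\mathcal L$. Let $\tau_0$ be the maximum of $\tau_1(U)$ over tuples $U$ of $K$ distinct entries of $\mathcal L$ whose first entry is a true normal.

**Theorem 5.1.** *In the uniform model, let $D\to\infty$, $n/D\to\infty$, $\mu_0\to0$, $M\mu_0=O(n)$ and $\limsup\tau_0<1$. Then, with high probability, $\operatorname{dist}(B^{(t)},A)=0$ for all $t\ge1$, however ties in (1) are broken.*

Unlike [1, Theorem 5.2], this identifies the limit, gives finite termination, and does not assume unique block minimizers.

For random normals and a random initialization, $\mu_0=O_P(D^{-1/2})$. By (3), Theorem 5.1 then applies whenever $M=o(\min\{n^2/D,n\sqrt D\})$, which is the optimal order by Theorem 4.2(b). For $n\ll D^{3/2}$ it also attains the optimal constant.

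**Corollary 5.2.** *Let the true and initial normals be independent and uniform on the sphere. Suppose $D\to\infty$, $n/D\to\infty$ and $n/D^{3/2}\to0$. Fix $\varepsilon>0$ and put $M^*=(2/\pi)^Kn^2/D$. With high probability:*

*(a) if $M\le(1-\varepsilon)M^*$, then $A$ is the unique global minimizer and HARD-$\ell_1$ finds it in one sweep;*

*(b) if $M\ge(1+\varepsilon)M^*$, then no convergent run of HARD-$\ell_1$, from any initialization, has the true arrangement as its limit.*

## 6. Conclusion and Limitations

We determined when the true arrangement solves (GPCA-$\ell_1$) for uniform data, and showed that HARD-$\ell_1$ finds random arrangements in one sweep. The sharp results require fixed $K$, equal cluster sizes, noiseless inliers and nearly orthogonal normals. For general arrangements, Theorem 4.2 gives only the order of the threshold. Like [1, Theorem 5.2], Theorem 5.1 assumes that the non-convex block problems (1) are solved exactly. It does not cover the SVD-based variants HARD-$\ell_1$+ and HARD-Huber+, whose convergence to the truth remains open.

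## A. Proofs

Constants $c,C>0$ depend only on $K$, and also on $\varepsilon$ in the proof of Theorem 4.2. The notation $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

### A.1. Objective Analysis

**Deterministic estimates.** Put $W_k(B)=\prod_i|P_kb_i|=\prod_id(a_k,b_i)$ and $W=\sum_kW_k$.

**Lemma A.1.** *For every $B\in\mathcal B$, some $k$ satisfies $W_k(B)\ge2^{1-K}\Delta_k\operatorname{dist}(B,A)$.*

*Proof.* Match the $a$'s with the $b$'s greedily, always taking a closest remaining pair. Relabel so that the $i$-th pair is $(a_i,b_i)$. The last pair has the largest distance, so $d(a_K,b_K)\ge\operatorname{dist}(B,A)$. For $i<K$, the greedy rule gives $d(a_i,b_i)\le d(a_K,b_i)$, and hence $d(a_K,a_i)\le2d(a_K,b_i)$. Multiply these inequalities. □

**Lemma A.2.** *Let $\alpha_k\ge0$ and $\alpha_k+\delta_k\ge0$. Put $q_k=\prod_{i\ne k}\alpha_i$, $q_{kl}=\prod_{i\ne k,l}\alpha_i$ and $E=\prod_k(\alpha_k+\delta_k)-\prod_k\alpha_k$. Then*
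$$E\ge-\sum_kq_k|\delta_k|,\qquad E\ge\sum_kq_k\delta_k-\sum_{k<l}q_{kl}|\delta_k\delta_l|.$$

*Proof.* By continuity and scaling, assume that all $\alpha_k=1$. Let $p$ and $m$ be the sums of the positive and negative parts of the $\delta_k$. Then $\prod_k(1+\delta_k)\ge(1+p)(1-m)_+$. This is at least $1-m$, and at least $1+p-m-pm$. Finally, $pm\le\sum_{k<l}|\delta_k\delta_l|$. □

*Proof of Theorem 4.1.* The inliers contribute zero at $A$. At $B$, those of $\mathcal H_k$ contribute at least $N_kc^{(K)}_{\mathrm{in},k}W_k(B)$, to which we apply Lemma A.1. Order and sign $B$ so that $|b_k-a_k|\le\sqrt2\operatorname{dist}(B,A)$ for all $k$. By Lemma A.2, the outlier contribution decreases by at most $M\sum_kc_{\mathrm{out},k,\max}|b_k-a_k|$. □

**Normalization.** From now on we work in the uniform model. Let $g$ be standard Gaussian in $\mathbb R^D$. Multiply all data by $R=(\mathbb E|g|^K)^{1/K}$, and multiply $F$ by $\sigma$. Neither change affects minimizers. We have $\sqrt D\le R\le C\sqrt D$ and $R^2/D\to1$.

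For any $K$ vectors, define
$$f_B(x)=\sigma\prod_k|b_k^\top x|,\qquad\Phi(B)=\mathbb Ef_B(g).$$
Write $F=\sum_kF_k+F_{\rm out}$, where $F_k(B)=\sum_jf_B(x_j^k)$ and $F_{\rm out}(B)=\sum_jf_B(o_j)$. By homogeneity,
$$\mathbb EF_{\rm out}(B)=M\Phi(B),\qquad\mathbb EF_k(B)=\kappa n\,\Phi(P_kB),$$
where $1\le\kappa\le C$ and $\kappa\to1$.

Every data point is $C$-subgaussian. By Hölder's inequality, $\|f_B\|_p\le C_p\prod_k|b_k|$. For vectors of bounded norm, also $\|f_B-f_{B'}\|_p\le C_p\sum_k|b_k-b_k'|$. In particular, $\Phi$ is Lipschitz on bounded sets.

For a reference tuple $U\in\mathcal B$, write
$$q_k(x)=\sigma\prod_{i\ne k}|u_i^\top x|,\qquad q_{kl}(x)=\sigma\prod_{i\ne k,l}|u_i^\top x|,\qquad\gamma_k=\sum_jq_k(o_j)\operatorname{sign}(u_k^\top o_j)\,o_j.$$

**The mean.** The Gaussian product inequality [9, Theorem 1] states that a centered Gaussian vector with positive variances satisfies $\mathbb E\prod_k|X_k|\ge\prod_k\mathbb E|X_k|$, with equality exactly when its coordinates are independent. Thus
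$$\Phi(B)\ge\prod_k|b_k|.\tag{4}$$
On $\mathcal B$ we can write $\Phi(B)=\Psi(\rho)$ with $\rho=(b_k^\top b_l)_{k<l}$. The function $\Psi$ is continuous and does not depend on $D$.

**Lemma A.3.** *Near $0$, $\Psi$ is smooth and convex, with $\partial_{kl}\Psi=\rho_{kl}+O(|\rho|^2)$. For $B\in\mathcal B$ and $r=\sum_k|b_k-a_k|$,*
$$c\mu(B)^2\le\Phi(B)-1\le C\mu(B)^2,\qquad\Phi(B)-\Phi(A)\ge-C\mu r.$$

*Proof.* The derivative of a Gaussian density in $\rho_{kl}$ equals its mixed derivative in coordinates $k$ and $l$. By parity and the identity $\mathbb E|\zeta_0|(\zeta_0^2-1)=\mathbb E|\zeta_0|$, we get $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=I$. This proves the local claims and the quadratic bounds near $0$. Those bounds extend to all correlation matrices by compactness and the equality case of (4).

For the last inequality there are three cases. If $\mu$ and $r$ are both small, use convexity. If $r\ge c$, use $\Phi(B)\ge1\ge\Phi(A)-C\mu^2$. If $\mu\ge c$, use Lipschitz continuity. □

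**Fluctuations.** For $m$ independent data points of one type, let $Z(f)=\sum_{j\le m}(f(x_j)-\mathbb Ef)$. Every function class used below is piecewise polynomial in boundedly many inner products $u^\top x$ and scalar parameters. The pieces are cut out by boundedly many polynomial inequalities, and all degrees are bounded in terms of $K$. Since there are at most $CD$ real parameters, the level sets have VC dimension at most $CD$ [14, Theorem 2.2].

**Lemma A.4.** *Let $\mathcal F$ be such a class, with $\|f\|_6\le\eta$ for all $f\in\mathcal F$.*

*(a) If all $f\ge0$, then $\mathbb E\sup_f(-Z(f))_+\le C\eta\sqrt{mD}$.*

*(b) If all $|f|\le L$, then $\mathbb E\sup_f|Z(f)|\le C\sqrt{mD}\,\big(\eta+L(D/m)^{1/3}\big)$.*

*(c) For a fixed function $q\ge0$,*
$$\mathbb E\sup_{|u|\le1}|Z(q\,|u^\top x|)|\le C\|q\|_2\sqrt{mD},\qquad\mathbb E\sup_{|u|\le1}|Z(q\,(u^\top x)^2)|\le C\|q\|_\infty(\sqrt{mD}+D).$$

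*Proof.* A class of sets of VC dimension $V$, each of probability at most $p\le1$, satisfies [15, Corollary 5.1]
$$\mathbb E\sup_E|Z(\mathbf 1_E)|\le C\Big(\sqrt{mVp\log(e/p)}+V\log(e/p)\Big).$$
Take $V\le CD$ and replace $p$ by $\min\{1,p+D/m\}$. This gives the bound $C\sqrt{mD}\,(p+D/m)^{1/3}$, which is trivial when $m<D$. For lower deviations the bound improves to $C\sqrt{mD}\,p^{1/3}$, because $-Z(\mathbf 1_E)\le mp\le\sqrt{mDp}$ when $p\le D/m$.

Apply these bounds to the sets $\{\pm f>t\}$ with $p=\min\{1,(\eta/t)^6\}$. Integrating over $t\in(0,\infty)$ gives (a), and integrating over $t\in(0,L)$ gives (b).

In (c), symmetrization and contraction bound the first expectation by $4\mathbb E|\sum_j\pm q(x_j)x_j|\le4R\|q\|_2\sqrt m$. The second bound is the standard net-and-Bernstein estimate for the sample second moment of the subgaussian vector $\sqrt{q(x)}\,x$ [16, §4.6]. □

Apply (a) to $f_U$, for tuples $U$ of unit vectors in $\mathcal H_k$. By (4) and homogeneity, there is a random $\theta\in[0,1]$ with $\mathbb E\theta\le C\sqrt{D/n}$ such that, for all $B$ and $k$,
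$$F_k(B)\ge(1-\theta)\,n\,\Phi(P_kB)\ge(1-\theta)\,n\,W_k(B).\tag{5}$$
In the rest of the paper, $Z$ refers to the outliers.

*Proof of Theorem 4.2.* We use the reference tuple $U=A$.

(a) Order and sign $B$ as in the proof of Theorem 4.1. Put $v_k=b_k-a_k$, $r=\sum_k|v_k|$ and $h_B=\sum_kq_k|v_k^\top x|$. By Lemma A.2, the functions $(f_B-f_A+h_B)/r$ are nonnegative, and their $L^6$ norms are at most $C$. Lemma A.4(a,c) gives $Z(f_B-f_A)\ge-\theta'r$ for all $B$, where $\theta'\ge0$ and $\mathbb E\theta'\le C\sqrt{MD}$. Combining this with (5) and Lemmas A.1 and A.3,
$$F(B)-F(A)\ge\big[(1-\theta)2^{1-K}n\Delta-C(M\mu+\theta')\big]\operatorname{dist}(B,A).$$
Markov's inequality for $\theta$ and $\theta'$ proves (a).

(b) Almost surely, the derivative of $F$ at $A$, when $a_k$ moves in a direction $w\in\mathcal H_k$, is
$$\sum_jq_k(x_j^k)\,|w^\top x_j^k|+\gamma_k^\top w.\tag{6}$$
Fix $k$ with $\Delta_k=\Delta$, and let $C_1$ be a large constant.

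*Case 1: $\sqrt{MD}\ge C_1n\Delta$.* Let $\Pi^\perp$ project onto $\operatorname{span}(A)^\perp$, which has dimension $m\ge3$, and put $\xi=\Pi^\perp\gamma_k$. Condition on the projections of the outliers onto $\operatorname{span}(A)$. Then $\xi=\sum_j\lambda_j\omega_j$, where $\lambda_j=q_k(o_j)|\Pi^\perp o_j|$ and the $\omega_j$ are independent uniform unit vectors in $\operatorname{span}(A)^\perp$.

A coordinate $\xi_1$ is log-concave with variance $|\lambda|^2/m$, so its density is at most $\sqrt m/|\lambda|$. By rotational invariance, $|\xi_1|\le2|\xi|/\sqrt m$ with probability at least $3/4$, independently of $|\xi|$. Hence $\mathbb P(|\xi|\le t|\lambda|)\le16t/3$.

Each $a_i^\top o_j$ has bounded density, and $|\Pi^\perp o_j|^2/R^2$ stochastically dominates a $\mathrm{Beta}(3/2,K/2)$ variable. So $\mathbb P(\lambda_j\le t\sqrt D)\to0$ as $t\to0$, uniformly in $D$ and $A$. By Markov's inequality, at least half of the $\lambda_j$ exceed $c\sqrt D$ with probability at least $1-\varepsilon/4$. Therefore $|\xi|\ge c\sqrt{MD}$ with probability at least $1-\varepsilon/2$.

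Take $w=-\xi/|\xi|$, which is independent of the inliers. The sum in (6) has mean at most $Cn\Delta$, while $\gamma_k^\top w=-|\xi|$. For large $C_1$, (6) is negative with probability at least $1-\varepsilon$.

*Case 2: $\sqrt{MD}<C_1n\Delta$.* Now $M\mu\ge(\Lambda-C_1)n\Delta>0$. It suffices to find a deterministic $B\in\mathcal B$ with
$$\sum_i|b_i-a_i|\le C\mu,\qquad W(B)\le C\Delta\mu,\qquad\Phi(A)-\Phi(B)\ge c\mu^2.\tag{7}$$
Indeed, the inlier cost of such a $B$ has mean at most $Cn\Delta\mu$. The gain $F_{\rm out}(A)-F_{\rm out}(B)$ has mean at least $c(\Lambda-C_1)n\Delta\mu$ and standard deviation at most $C\sqrt M\mu\le CC_1n\Delta\mu$. For large $\Lambda$, the inequalities of Markov and Chebyshev finish the proof.

Let $t>0$ be a small constant. If $d(a_k,a_l)\ge t$ for all $l\ne k$, then $\Delta\ge t^{K-1}$. Any orthonormal frame within $C\mu$ of $A$ then satisfies (7), by Lemma A.3.

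Otherwise $d(a_k,a_l)<t$ for some $l\neq k$, and so $\mu\ge1/2$. Take a unit vector $z\perp a_k$, and form $B_\pm$ by replacing $a_k$ with $(a_k\pm tz)/\sqrt{1+t^2}$. Then $W(B_\pm)\le\Delta$, and
$$\frac{\Phi(B_+)+\Phi(B_-)}2=\frac{\Phi(A)+\mathbb E\big[q_k(g)\,(t|z^\top g|-|a_k^\top g|)_+\big]}{\sqrt{1+t^2}}.$$
The positive part is nonzero on an event of probability at most $t$. On that event, $|a_l^\top g|\le t|z^\top g|+|(P_ka_l)^\top g|$, where $|P_ka_l|<t$. By Hölder's inequality, the expectation is at most $Ct^{5/2}$. The average is thus at most $\Phi(A)-t^2/3+Ct^{5/2}$. For small $t$, one of $B_\pm$ satisfies (7). □

**Local analysis.** From here on, $D\to\infty$ and $n/D\to\infty$. All error terms are uniform in $B$. If $e_1,\dots,e_{K-1}$ are orthonormal and $w=\sum_ly_le_l+w^\perp$ is an orthogonal decomposition, a change of density gives
$$\Phi(w,e_1,\dots,e_{K-1})=\nu(y,|w^\perp|).\tag{8}$$

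**Lemma A.5.** *Let $U\in\mathcal B$ be deterministic with $\mu(U)\to0$.*

*(a) Fix $k$. Let $(e_l)_{l\ne k}$ complete $u_k$ to an orthonormal basis of $\operatorname{span}(U)$, with $|e_l-u_l|\le C\mu(U)$. Let $\gamma_k^\perp$ be the component of $\gamma_k$ orthogonal to $\operatorname{span}(U)$. Up to errors $o_P(n+M\mu(U)+\sqrt{MD})$,*
$$\gamma_k^\top e_l=Mu_k^\top u_l,\qquad|\gamma_k^\perp|=\sigma\sqrt{MD}.$$

*(b) Suppose also that $M\mu(U)+\sqrt{MD}=O(n)$, and let $r_D\to0$. For $B\in\mathcal B$ with $r=\sum_k|b_k-u_k|\le r_D$, let $w_k$ be the projection of $b_k$ onto $u_k^\perp$. Then*
$$F_{\rm out}(B)-F_{\rm out}(U)\ge-n\sum_k\tau_k(U)\,\Phi(w_k,U_{-k})-o_P(n)\,r.\tag{9}$$
*If $u_k=a_i$, then $F_i(U)=0$ and*
$$F_i(B)\ge n\,\Phi(w_k,U_{-k})-o_P(n)\,r.\tag{10}$$

*Proof.* (a) For $w\perp u_k$, differentiating $\Phi$ at $U$ gives
$$\mathbb E\gamma_k^\top w=M\sum_{l\ne k}(\partial_{kl}\Psi)\,u_l^\top w.\tag{11}$$
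So $\gamma_k^\top e_l$ has mean $Mu_k^\top u_l+O(M\mu(U)^2)$, and its variance is $O(M)$.

The vector $\gamma_k^\perp$ is a sum of $M$ independent copies of a centered vector $\xi$. This vector has $\mathbb E|\xi|^2=(\sigma^2+o(1))D$ and $\mathbb E|\xi|^4\le CD^2$, and its covariance $\Sigma$ has operator norm at most $C$. Hence
$$\operatorname{Var}|\gamma_k^\perp|^2=M\operatorname{Var}|\xi|^2+2M(M-1)\operatorname{tr}\Sigma^2\le C(MD^2+M^2D).$$
It follows that $|\gamma_k^\perp|=(\sigma+o(1))\sqrt{MD}+O_P(\sqrt D+\sqrt M)$.

(b) We first show that
$$F_{\rm out}(B)-F_{\rm out}(U)\ge\sum_k\gamma_k^\top w_k-o_P(n)\,r.\tag{12}$$
We have $b_k^\top b_l-u_k^\top u_l=u_l^\top w_k+u_k^\top w_l+O(r^2)$. Convexity of $\Psi$ and (11) give
$$M(\Phi(B)-\Phi(U))\ge\sum_k\mathbb E\gamma_k^\top w_k-CM\mu(U)r^2.$$

For the fluctuation, put $v_k=b_k-u_k$, and define
$$\ell_B=\sum_kq_k\operatorname{sign}(u_k^\top x)\,v_k^\top x,\qquad E_B=f_B-f_U-\ell_B.$$
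Since $v_k-w_k$ is an $O(r^2)$ multiple of $u_k$,
$$Z(\ell_B)=\sum_k(\gamma_k-\mathbb E\gamma_k)^\top w_k+O_P(\sqrt M)\,r^2.$$
The difference $\delta_k=|b_k^\top x|-|u_k^\top x|$ is at least $\operatorname{sign}(u_k^\top x)\,v_k^\top x$. Equality holds unless $|u_k^\top x|\le|v_k^\top x|$, an event of probability $O(\sqrt r)$. Expanding the product therefore gives $\|E_B\|_6=o(r)$.

Let $L=r_D^{-1/K}$ and $\mathcal E=\{\max_k|u_k^\top x|\le L\}$. The two inequalities of Lemma A.2 give $E_B\ge-h_B$, where
$$h_B=\mathbf 1_{\mathcal E}\sum_{k\ne l}q_{kl}\,(v_k^\top x)^2+2\cdot\mathbf 1_{\mathcal E^c}\sum_kq_k\,|v_k^\top x|.$$
Here $\|h_B\|_6=o(r)$, $\|\mathbf 1_{\mathcal E^c}q_k\|_2\to0$, and $r\|\mathbf 1_{\mathcal E}q_{kl}\|_\infty\le\sigma r_D^{2/K}\to0$. Apply Lemma A.4(a) to $(E_B+h_B)/r$ and Lemma A.4(c) to the terms of $h_B/r$. This yields $Z(E_B)\ge-o_P(n)\,r$ and proves (12).

Now write $w_k=\sum_ly_le_l+w^\perp$. By (a) and the definition of the dual norm,
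$$\gamma_k^\top w_k\ge-n\tau_k(U)\,\nu(y,|w^\perp|)-o_P(n)|w_k|.$$
By (8), $\nu(y,|w^\perp|)=\Phi(w_k,U_{-k})+o(|w_k|)$. This proves (9). Finally, (10) follows from (5), because $P_ib_k=w_k$ and $P_ib_l=u_l+o(1)$ for $l\ne k$. □

**A Gaussian comparison.** Consider the kernels
$$\mathcal C(Q)=\prod_{j=1}^J\lambda_j^\top Q^{\circ p}\lambda_j,\qquad p,J\ge1,\quad\lambda_j\in\mathbb Q^K,\quad|\lambda_j|\le1,$$
where $Q^{\circ p}$ is the entrywise power. On orthonormal frames, $\mathcal C(B^\top B')$ is a covariance with constant variance at most one. This is because each factor is an inner product of tensors of the form $\sum_k\lambda_{j,k}b_k^{\otimes p}$.

We use the synchronization theorem [10, Theorems 3 and 4] in the following form. Let $(Q_{ij})_{i,j\ge1}$ be a distributional limit of arrays $((B^i)^\top B^j)$, where the $B^i$ are independent samples from random probability measures on orthonormal frames. Suppose that
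$$m\,\mathbb E[\varphi\,\mathcal C(Q_{1,m+1})]=\mathbb E\varphi\ \mathbb E\,\mathcal C(Q_{12})+\sum_{j=2}^m\mathbb E[\varphi\,\mathcal C(Q_{1j})]\tag{13}$$
for every such kernel, every $m\ge2$, and every bounded continuous function $\varphi$ of $(Q_{ij})_{i,j\le m}$. Then $Q_{12}$ is almost surely symmetric positive semidefinite.

**Lemma A.6.** *Let $\mathcal T$ be a finite set of orthonormal $K$-frames with $\log|\mathcal T|=O(D)$, and let $\psi:\mathcal T\to\mathbb R$ be deterministic. Let $X$ and $Y$ be centered Gaussian processes with covariances $\operatorname{per}(B^\top B')$ and $\operatorname{tr}(B^\top B')$. Then*
$$\mathbb E\max_{\mathcal T}(X_B+\psi_B)\le\mathbb E\max_{\mathcal T}(Y_B+\psi_B)+o(\sqrt D).$$

*Proof.* Enumerate the kernels as $\mathcal C_1,\mathcal C_2,\dots$, and let $h_i$ be centered Gaussian processes with these covariances. Take all processes independent. Fix $\beta>0$ and put $\alpha_i=2^{-i}D^{3/8}$. For parameters $t\in[0,1]$ and $y_i\in[\alpha_i,2\alpha_i]$, define
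$$H(B)=\beta\sqrt D\big(\sqrt t\,X_B+\sqrt{1-t}\,Y_B+\psi_B\big)+\sum_iy_ih_i(B),\qquad\phi=\log\sum_{B\in\mathcal T}e^{H(B)}.$$
Let $\bar\phi=\mathbb E\phi$. Let $\langle\cdot\rangle$ denote expectation over independent samples $B^1,B^2,\dots$ with weights proportional to $e^H$. Below, "on average" refers to independent uniform choices of the parameters.

*The identities (13).* Fix $i$, and let primes denote derivatives in $y_i$. Both $\phi$ and $\bar\phi$ are convex in $y_i$, with $\phi'=\langle h_i\rangle$ and $\phi''=\langle(h_i-\langle h_i\rangle)^2\rangle$. Gaussian integration by parts gives $|\bar\phi'|\le2|y_i|$, so $\bar\phi''\le6$ on average.

Gaussian concentration gives $\mathbb E|\phi-\bar\phi|=O(\sqrt D)$ for $|y_i|\le3\alpha_i$. Bounding the derivatives of convex functions by difference quotients with step $D^{1/4}$, we obtain for large $D$
$$\mathbb E|\phi'-\bar\phi'|\le\bar\phi'(y_i+D^{1/4})-\bar\phi'(y_i-D^{1/4})+O(D^{1/4}).$$
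Since $|\bar\phi'|\le2|y_i|$, the right side is $O(D^{1/4})$ on average. Consequently
$$\epsilon_i:=\alpha_i^{-1}\,\mathbb E\big\langle|h_i-\mathbb E\langle h_i\rangle|\big\rangle\to0\quad\text{on average}.$$
Integration by parts shows that $\mathbb E\langle\varphi h_i(B^1)\rangle-\mathbb E\langle\varphi\rangle\mathbb E\langle h_i\rangle$ equals $y_i$ times the difference between the two sides of (13), computed under $\mathbb E\langle\cdot\rangle$. Thus (13) holds for $\mathcal C_i$ with error at most $\|\varphi\|_\infty\epsilon_i$.

*Interpolation.* Put $G(Q)=\operatorname{tr}Q-K+1-\operatorname{per}Q$. Integration by parts gives
$$\partial_t\bar\phi=\tfrac12\beta^2D\ \mathbb E\langle G(Q_{12})\rangle.$$
We claim that the average of $\mathbb E\langle G(Q_{12})\rangle$ has nonpositive limit superior. Suppose not. Since $G$ is bounded, along a subsequence we can choose parameters for which $\mathbb E\langle G(Q_{12})\rangle$ stays above a positive constant and $\sum_i2^{-i}\min\{1,\epsilon_i\}\to0$.

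A subsequential limit of the overlap array satisfies (13), so its entry $Q=Q_{12}$ is positive semidefinite. The diagonal of $Q$ lies in $[0,1]$, and Marcus's inequality [12] gives
$$\operatorname{per}Q\ge\prod_kQ(k,k)\ge1-\sum_k\big(1-Q(k,k)\big).$$
Thus $G(Q)\le0$, a contradiction.

Integrating in $t$ gives $\bar\phi|_{t=1}\le\bar\phi|_{t=0}+o(D)$ on average. By Jensen's inequality, deleting the processes $h_i$ changes $\bar\phi$ by at most $D^{3/4}$. The logarithm of a sum of exponentials differs from the maximum exponent by at most $\log|\mathcal T|$. Dividing by $\beta\sqrt D$ therefore proves the lemma with an additional error $O(\sqrt D/\beta)$. Let $\beta\to\infty$. □

**Lemma A.7.** *Suppose $\sqrt{MD}=O(n)$. Let $S$ be a deterministic subspace with $K\le\dim S\le2K$, and put $s(B)=\sum_k|\Pi_{S^\perp}b_k|$. Then, uniformly on $\mathcal B$,*
$$F_{\rm out}(B)\ge M-\sigma\sqrt{MD}\,s(B)-o_P(n).$$

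*Proof.* Lemma A.4(a) gives $F_{\rm out}(B)\ge M\Phi(B)-O_P(\sqrt{MD})$, which suffices if $\sqrt{MD}=o(n)$. Passing to subsequences, we may assume that $\sqrt{MD}\asymp n$. Then $M/D\to\infty$.

*Reduction to a net.* Fix a small $\epsilon>0$. By Lemma A.3, with high probability $F_{\rm out}(B)\ge M$ for all $B$ with $\mu(B)\ge\epsilon$. Every other $B$ lies within $C\epsilon$ of some $B'$ in an $\epsilon$-net $\mathcal T$ of the orthonormal frames, with $\log|\mathcal T|=O(D)$. Include in $\mathcal T$ one frame $B_0\subset S$.

Put $L=(M/D)^{1/12}$ and $\bar f_B=\min\{f_B,L\}$. Then $\mathbb E(f_B-\bar f_B)\le\mathbb Ef_B^{13}/L^{12}\le CD/M$, so (4) gives
$$F_{\rm out}(B)\ge M-CD+Z(\bar f_B).$$
By Lemma A.4(b), the supremum of $|Z(\bar f_B-\bar f_{B'})|$ over these pairs has mean at most $(C\epsilon+o(1))\sqrt{MD}$. Also $|s(B)-s(B')|\le C\epsilon$. Since $\epsilon$ is arbitrary, it remains to show that $\mathbb ET_+=o(\sqrt{MD})$, where
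$$T=\max_{B\in\mathcal T}\big(-Z(\bar f_B)-\sigma\sqrt{MD}\,s(B)\big).$$
As $T\ge-Z(\bar f_{B_0})$, we have $\mathbb ET_+\le\mathbb ET+C\sqrt M$. So it suffices to bound $\mathbb ET$ from above.

*Gaussian replacement.* Replace the maximum by $\lambda^{-1}\log\sum_{\mathcal T}\exp(\lambda\,\cdot)$ with $\lambda=(D/M)^{1/3}$, at a cost of $O(D/\lambda)$. Then replace the $M$ independent summands, one at a time, by centered Gaussian vectors with the same covariance. The Taylor terms of order at most two agree in expectation.

Let $\xi=(\xi_B)$ be a summand of either kind, and let $\langle\cdot\rangle_t$ use the Gibbs weights in which $\xi$ is multiplied by $t\in[0,1]$. The third derivative in $t$ is at most
$$8\lambda^2\langle|\xi|^3\rangle_t\le8\lambda^2\,\langle|\xi|^3e^{\lambda|\xi|}\rangle_0\,\langle e^{\lambda|\xi|}\rangle_0$$
in absolute value. The weights $\langle\cdot\rangle_0$ are independent of $\xi$. The original coordinates $\xi_B$ have bounded third moments and satisfy $\lambda|\xi_B|\le\lambda L\le1$, and the Gaussian coordinates have bounded variance. The right side therefore has mean at most $C\lambda^2$. The total error is $O(D/\lambda+M\lambda^2)=o(\sqrt{MD})$.

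*Comparison.* Let $p_B(x)=\prod_kb_k^\top x$. For orthonormal frames, Wick's formula gives $\mathbb Ep_B(g)p_{B'}(g)=\operatorname{per}(B^\top B')$. Since $R^{2K}\le\mathbb E|g|^{2K}$,
$$\operatorname{Var}\big(\bar f_B(o_1)-\bar f_{B'}(o_1)\big)\le\sigma^2\,\mathbb E\big(p_B(g)-p_{B'}(g)\big)^2=\sigma^2\,\mathbb E(X_B-X_{B'})^2.$$
The Sudakov–Fernique inequality for processes with equal means [17, Theorem 2.2.3], followed by Lemma A.6, yields
$$\mathbb ET\le\sigma\sqrt M\ \mathbb E\max_{\mathcal T}\big(Y_B-\sqrt D\,s(B)\big)+o(\sqrt{MD}).$$
Write $Y_B=\sum_kg_k^\top b_k$ with independent standard Gaussian vectors $g_k$. The maximum is at most $\sum_k\big((|g_k|-\sqrt D)_+ +|\Pi_Sg_k|\big)$, which has mean at most $C$. □

*Proof of Theorem 4.3.* (a) By equivalence of norms on $\mathbb R^K$, we have $M\mu+\sqrt{MD}=O(n)$. Let $S=\operatorname{span}(A)$, with an orthonormal basis $e_k=a_k+o(1)$.

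The function $\chi(t)=1-\sqrt{1-t}$ is convex and vanishes at $0$, so it is superadditive on $[0,1]$. With $t_{ik}=(b_i^\top e_k)^2$,
$$\sum_k\prod_i\big(1-\chi(t_{ik})\big)\ge K-\sum_{i,k}\chi(t_{ik})\ge\sum_i\Big(1-\chi\Big(\sum_kt_{ik}\Big)\Big)=s(B).$$
The left side is $W(B)+o(1)$, uniformly in $B$.

Lemma A.3 and Chebyshev's inequality give $F(A)=M+o_P(n)$. Combining (3), (5) and Lemma A.7, we obtain
$$F(B)-F(A)\ge(1-\tau)\,nW(B)-o_P(n).$$
Since $\Delta\to1$, Lemma A.1 provides a deterministic $r_D\to0$ with the following property. With high probability, every $B$ with $F(B)\le F(A)$ can be ordered and signed so that $r=\sum_k|b_k-a_k|\le r_D$.

For such $B$, add (9) and (10) with $U=A$. By (4), $\Phi(w_k,A_{-k})\ge|w_k|=(1-o(1))|b_k-a_k|$. Hence
$$F(B)-F(A)\ge\big(1-\tau-o_P(1)\big)\,nr,$$
which forces $r=0$ with high probability.

(b) Choose $k$ with $\tau_k(A)=\tau$. Choose $(y,z)$, with $z\ge0$ and $\nu(y,z)=1$, that attains the dual norm in (2). In the notation of Lemma A.5(a) with $U=A$, put
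$$w=-\sum_{l\ne k}y_le_l-z\,\gamma_k^\perp/|\gamma_k^\perp|.$$
Since $n+M\mu+\sqrt{MD}=O(n\tau)$, that lemma gives $\gamma_k^\top w=-(1+o_P(1))\,n\tau$.

The vector $w\in\mathcal H_k$ has bounded norm and is independent of the inliers. By (8), the sum in (6) has conditional mean $(1+o(1))n$, and its conditional variance is $O(n)$. So the derivative (6) is negative with high probability. □

**Remark A.8.** In our normalization, the condition of [1, Theorem 4.3] implies
$$\max_{|b|=1}F_{\rm out}(b,A_{-k})-\min_{|b|=1}F_{\rm out}(b,A_{-k})<\min_{b\in\mathcal H_k\cap\mathbb S^{D-1}}F_k(b,A_{-k}).$$
Let $\mu\to0$ and $M\ge n$. Testing $b=a_l$ with $l\ne k$ and $b=a_k$ shows that the left side is at least $(\pi/2-1-o_P(1))M$. Testing a vector $b\perp\operatorname{span}(A)$ shows that the right side is at most $(1+o_P(1))n$. The condition therefore fails with high probability when $M\ge1.76\,n$.

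### A.2. Convergence Analysis

*Proof of Theorem 5.1.* Let $V$ be a tuple of $K-1$ distinct entries of $\mathcal L$. The set $J=\{k:a_k\notin V\}$ is nonempty. We claim that, with high probability, every minimizer of $b\mapsto F(b,V)$ equals $\pm a_k$ for some $k\in J$.

There are boundedly many such tuples, so the claim then holds for all of them at once. By induction, each update in the first sweep selects a true normal not selected before. In later sweeps $J$ is a singleton, and each block is unchanged up to sign. It remains to prove the claim.

*Localization.* Inliers of $\mathcal H_l$ with $l\notin J$ contribute nothing to $F(b,V)$. For $k\in J$, Lemma A.3 and Chebyshev's inequality give
$$F(a_k,V)=(|J|-1)n+M+o_P(n).$$
Let $S=\operatorname{span}(\mathcal L)$, and let $e_l$ and $\chi$ be as in the proof of Theorem 4.3(a). Put $t_l=(b^\top e_l)^2$ and $\omega=1-\sum_{l\in J}\chi(t_l)$. Superadditivity gives $\omega\ge|\Pi_{S^\perp}b|$.

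By (5), the inliers contribute at least $n(|J|-1+\omega)-o_P(n)$ to $F(b,V)$. Lemma A.7 and (3) then give
$$F(b,V)-F(a_k,V)\ge(1-\tau_0)\,n\omega-o_P(n).$$
So all minimizers have $\omega=o_P(1)$. We have $\sum_lt_l\le1$, and $\chi(t)<t$ on $(0,1)$. Hence $\omega$, as a continuous function of $(t_l)_{l\in J}$, vanishes only when some $t_l=1$. By compactness, there is a deterministic $r_D\to0$ such that, with high probability, every minimizer is within $r_D$ of some $\pm a_k$ with $k\in J$.

*Exactness.* Fix $k\in J$, and suppose that $r=|b-a_k|\le r_D$. Apply Lemma A.5(b) with $U=(a_k,V)$ and $B=(b,V)$. It shows that $F_k+F_{\rm out}$ increases by at least $(1-\tau_0-o_P(1))\,nr$ when $a_k$ is replaced by $b$.

For $l\in J\setminus\{k\}$, the function $F_l(\cdot,V)$ is convex on $\mathbb R^D$, and it is almost surely differentiable at $a_k$. Its gradient there is a sum of $n$ independent vectors and lies within $O_P(\sqrt{nD})=o_P(n)$ of its mean. The tuple $P_lU$ equals $U+o(1)$, so Lemma A.3 and homogeneity of $\Phi$ show that this mean is $n(a_k+o(1))$. Since $a_k^\top(b-a_k)=-r^2/2$, convexity gives
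$$F_l(b,V)-F_l(a_k,V)\ge-o_P(n)\,r.$$
Summing, $F(b,V)-F(a_k,V)\ge(1-\tau_0-o_P(1))\,nr$. With high probability, a minimizer must have $r=0$. □

*Proof of Corollary 5.2.* Condition on the true and initial normals, for which $\mu\le\mu_0=O_P(D^{-1/2})$.

In (a), $M\mu_0/n=O_P(n/D^{3/2})=o_P(1)$. By (3), $\tau\le\tau_0\le\sqrt{1-\varepsilon}+o_P(1)$, so Theorems 4.3(a) and 5.1 apply.

In (b), (3) gives $\tau\ge\sqrt{1+\varepsilon}$. By Theorem 4.3(b), with high probability $A$ is not a coordinate-wise minimizer, in any order or with any signs. Passing to the limit in (1) shows that the limit of every convergent run is one. □
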